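# The Tail of the Loss Sets the (Exact) Test Error in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the test error of the implicit bias of gradient descent for convex losses whose tails range from logarithmic to exponential. The covariates are Gaussian and the labels are noiseless. The dimension, covariance and target are arbitrary, subject to two conditions on the effective degrees of freedom. Three scalar equations give the error up to a factor $1+o(1)$, even though the error itself tends to zero. They show that the tail of the loss acts as a ridge parameter, which has two consequences. First, a loss has the same order of error as the logistic loss on all such problems if and only if its tail index exceeds one. Second, no loss is best: for each tail index below one, there is a problem on which it beats every other tail index by a power of the sample size.

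## 1 Introduction

When a linear classifier can separate its training data, the loss function only influences which separator gradient descent selects. This direction, the *implicit bias*, is well understood as an optimization problem. Exponentially-tailed losses maximize the smallest margin [3], while polynomially-tailed losses maximize a power mean of the margins [2, 4]. Much less is known about how this choice affects the test error.

Lai and Muthukumar [1] gave an answer in one regime. If the Gram matrix is close to a multiple of the identity, a broad class of convex losses all select nearly the minimum-norm interpolation (MNI). They left open whether heavy-tailed losses, which can have poor margins, are actually worse than exponentially-tailed ones, and they asked for tight bounds on the test risk. Their regime needs an effective dimension much larger than the sample size, which excludes power-law spectra and strong spikes. Exact formulas exist when the dimension is proportional to the sample size. These are accurate to an additive $o(1)$, so they cannot compare two consistent classifiers.

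**Our contributions:** We compute the test error to *relative* accuracy $o(1)$, jointly in the loss, the covariance and the target.

**In Section 2** we show that the error has the order of a bias term plus a variance term, both evaluated at a ridge parameter set by the tail of the loss (Theorem 1). We then give the exact constant (Theorem 2).

**In Section 3** we deduce that all losses with tail index above one have errors of the same order, and we compute the learning curves for power-law spectra.

**In Section 4** we show that this threshold is sharp, and that each heavier tail is the unique best choice for some spiked covariance (Theorem 3). The question of [1] therefore has a two-sided answer: on Gaussian data, heavy tails can be polynomially better or polynomially worse than exponential ones.

### 1.1 Related work

The closest work falls into three groups.

**Implicit bias of general losses:** Ji et al. [2] showed that gradient descent follows the regularization path, and Ji and Telgarsky [5] gave a dual description of its limit. Wang et al. [4] identified the limit for polynomial tails and showed that such tails help importance weighting under label shift. The degree-one case is distance weighted discrimination [6]. Our Lemma 1 is a small extension of these results. Schliserman and Koren [7] give tail-dependent worst-case bounds on the surrogate risk.

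**Generalization under general covariance:** For the squared loss, sharp bounds [10] and formulas with small relative error [11] are known. Results for the MNI transfer to other losses when the solutions coincide [8, 9] or nearly coincide [1]. Zhou et al. [12] give upper bounds through Moreau envelopes. Shamir [13] relates the max-margin classifier to the squared hinge loss in spiked models.

**Exact asymptotics:** Fixed-point equations of the kind we use are standard in the proportional regime [14, 15, 16]. Their proofs, like ours, rely on Gaussian comparison [20, 21]. Earlier replica calculations treated isotropic data, for the max-margin classifier [18] and for power-law potentials [19]. Cui et al. [17] predicted the max-margin learning curve for power-law spectra by using the proportional equations outside their proven range, and conjectured that this step is valid. What is new here is a proof that such equations hold to relative accuracy outside that regime, together with their solution for every tail index.

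**Comparison to related work:** Table 1 summarizes where our result sits.

| | Nearly orthogonal data | Proportional regime, additive accuracy | General covariance, relative accuracy |
|---|---|---|---|
| Exponential tails | [8, 9] | [14] | predicted for power laws [17]; this work |
| General convex losses | [1] | [15, 16] | this work |

*Table 1: Characterizations of the trained classifier.*

**Notation:** Limits are taken as $n\to\infty$, and the distribution may depend on $n$. We write $a\sim b$ if $a/b\to1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the tail index and on constants named in the hypotheses. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

## 2 Exact test error for binary classification

**Problem setup.** We observe $n$ independent pairs with $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $y_i=\operatorname{sign}\langle w^*,x_i\rangle$. Here $\Sigma\succ0$, and $d\ge2$ may grow arbitrarily fast. Let $v=\Sigma^{1/2}w^*/\|\Sigma^{1/2}w^*\|$. The test error of $w$ is
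$$\operatorname{Err}(w)=\angle(\Sigma^{1/2}w,v)/\pi .$$
We run gradient descent on $\frac1n\sum_i\ell(y_i\langle w,x_i\rangle)$.

**Assumption 1.** The loss $\ell$ is convex and strictly decreasing to $0$, and $\ell'$ is Lipschitz on each half-line $[a,\infty)$. It has a *tail index* $m\in[0,\infty]$, meaning that $\ell'(cu)/\ell'(u)\to c^{-1-m}$ as $u\to\infty$, for every $c>1$.

The logistic and exponential losses have $m=\infty$. A tail $u^{-m}$ has index $m$, and a tail $1/\log u$ has index $0$.

**The implicit bias formulation.** For a nonnegative random variable $U$, let
$$M(U)=(\mathbb E\,U^{-m})^{-1/m}.$$
This is read as $\exp\mathbb E\log U$ for $m=0$ and as $\operatorname{ess\,inf}U$ for $m=\infty$. For a vector, $M$ is applied to a uniformly random coordinate. The functional $M$ is concave and positively homogeneous.

**Lemma 1.** *Under Assumption 1 and with a sufficiently small constant step size, gradient descent converges in direction to the unique maximizer $\bar w_m$ of $M\big((y_i\langle w,x_i\rangle)_{i\le n}\big)$ over separators with $\|w\|\le1$.*

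The proof is in Appendix A.

**Spectral quantities.** Put
$$\lambda_*=v^\top\Sigma v,\qquad b=\Sigma v/\lambda_*-v,\qquad \Gamma=\Sigma-\Sigma vv^\top\Sigma/\lambda_* .$$
Then $b\in v^\perp$, and $\Gamma$ is positive definite on $v^\perp$. For $\kappa>0$, let $S=\Gamma(\Gamma+\kappa I)^{-1}$ on $v^\perp$, and define
$$D_1(\kappa)=\operatorname{tr}S,\quad D_2(\kappa)=\operatorname{tr}S^2,\quad B(\kappa)=\|(I-S)b\|,\quad A(\kappa)=\frac\kappa{\lambda_*}+b^\top(I-S)b .$$

These quantities describe ridge regression with penalty $\kappa$. By interlacing, $D_j$ is within $1$ of the usual degrees of freedom $\operatorname{tr}[\Sigma(\Sigma+\kappa I)^{-1}]^j$. The bias $B$ is the tangent of the angle between $\Sigma(\Sigma+\kappa I)^{-1}v$ and $v$. With $a=\kappa v^\top(\Sigma+\kappa I)^{-1}v$, we have (see Appendix C.1)
$$A=\frac a{1-a},\qquad B^2=\frac{\|\kappa(\Sigma+\kappa I)^{-1}v\|^2-a^2}{(1-a)^2}.\tag{1}$$

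The loss enters through the function
$$h_m(a)=\begin{cases}a^{1/(1+m)}&0\le m<1,\\ \sqrt{a/\log(2+1/a)}&m=1,\\ \sqrt a&1<m\le\infty.\end{cases}$$
Since $D_1$ decreases, $B$ is nondecreasing and $A$ increases from $0$ to $\infty$, there is a unique $\kappa_n$ with
$$\frac{D_1(\kappa_n)}n=B(\kappa_n)+h_m(A(\kappa_n))=:\tau.\tag{2}$$

**Assumption 2.** $\tau\to0$ and $D_2(\kappa_n)/\log n\to\infty$.

The first condition holds exactly when some penalty has $A\to0$ and $D_1=o(n)$. It forces $\operatorname{tr}\Sigma/\|\Sigma\|=o(n)$, so our regime is the opposite of the one in [1]. The second condition asks that the variance be spread over more than logarithmically many directions.

### 2.1 Main results

#### 2.1.1 Warm-up: The order of the test error

**Theorem 1.** *Under Assumptions 1 and 2, with probability tending to one,*
$$\operatorname{Err}(\bar w_m)\asymp B(\kappa_n)+\frac{\sqrt{D_1(\kappa_n)D_2(\kappa_n)}}n .\tag{3}$$
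*The constants depend only on $m$.*

A heavier tail makes $h_m$ smaller near zero, and hence makes $\kappa_n$ larger. This raises the bias term in (3) and lowers the variance term. The tail thus acts as a regularization parameter, although every $\bar w_m$ has zero training error.

#### 2.1.2 Main result: The exact test error

For $\mu>0$ and $m<\infty$, let $u_\mu(x)$ be the positive root of $u=x+\mu^{m+2}u^{-m-1}$. For $m=\infty$, let $u_\mu(x)=\max\{x,\mu\}$. Put $s_\mu(x)=u_\mu(x)-x$.

Let $\gamma$ be standard normal, and let $G$ be the absolute value of an independent standard normal. With $s=s_\mu(G+\varepsilon\gamma)$ and $s'=s_\mu'(G+\varepsilon\gamma)$, consider the system
$$n\,\mathbb E[-s']=D_1(\kappa),\qquad \frac{\mathbb E[Gs]}{\mathbb E[-s']}=A(\kappa),\qquad \varepsilon^2=B(\kappa)^2+\frac{\mathbb E s^2}{\mathbb E[-s']}\cdot\frac{D_2(\kappa)}{D_1(\kappa)}.\tag{4}$$

**Theorem 2.** *Under Assumptions 1 and 2, for all large $n$ the system (4) has exactly one solution $(\varepsilon,\mu,\kappa)\in(0,\infty)^3$, and*
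$$\frac{\pi\operatorname{Err}(\bar w_m)}{\varepsilon}\to1\quad\text{in probability.}$$

The second equation explains the change at $m=1$. For $g\gg\mu$ we have $g\,s_\mu(g)\approx\mu^{m+2}g^{-m}$. So $\mathbb E[Gs]$ is carried by examples near the decision boundary when $m>1$, and typical examples can dominate it when $m<1$.

As a numerical check, take $\Sigma=I$, $m=\infty$ and $\log n\ll d\ll n$. Then (4) gives $\mu/\varepsilon\approx0.639$ and $\operatorname{Err}\approx0.50\,d/n$, which is the replica value [18, 19].

When many weak features carry most of the degrees of freedom, the expectations in (4) have closed forms.

**Corollary 1.** *Suppose in addition that the right side of (3) is $o(\tau)$. Then, at the solution of (4),*
$$\varepsilon^2\sim B^2+\frac{\pi(m+2)}{3(2m+1)}\frac{D_1D_2}{n^2},\qquad\text{and for }m>1,\qquad A\sim\frac{\pi(m+2)^2}{6(m-1)(2m+1)}\frac{D_1^2}{n^2}.$$
*For $m=\infty$ the coefficients are read as limits.*

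**Proof sketch for Theorems 1 and 2:** The full proofs are in Appendices B–D. We describe a classifier by its distance $r$ from the target, the power mean $z$ of its margins, and its norm $R$. Gaussian comparison shows that such a triple is attainable essentially when a convex function $\Delta(r,z,R)$ is negative. We condition on the margins of the target. The uncertainty in this test is then of order $r\sqrt{\log n}$, so it shrinks with the test error itself.

**In Step 1,** we show that the solution of a conditional version of (4) nearly passes the test. **In Step 2,** we suppose that the implicit bias has a different $r$. A point between the two triples then passes with room to spare, which makes its ratio $z/R$ smaller than the ratio at both ends. This is impossible. The argument needs no strong convexity of the training objective and no lower bound on the margin. **Steps 3 and 4** remove the conditioning, first to accuracy $o(\tau)$ and then to accuracy $o(\varepsilon)$.

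## 3 Equivalences between losses

The function $h_m$ is the same for all $m>1$, so Theorem 1 gives the following.

**Corollary 2.** *If $m>1$, then on every sequence of problems satisfying Assumption 2, $\operatorname{Err}(\bar w_m)\asymp\operatorname{Err}(\bar w_\infty)$ with probability tending to one.*

For power-law spectra, the equivalence extends to all tails when the target is rough, and fails when it is smooth.

**Corollary 3.** *Let $\Sigma=\operatorname{diag}(\lambda_j)$ and $d\ge n$. Suppose $\lambda_j\asymp j^{-\alpha}$ and $v_j^2\asymp j^{-1-2\alpha\beta}$, where $\alpha>1$, $\beta>0$ and $\beta\notin\{\frac12,1\}$. For $m\neq1$, with probability tending to one,*
$$\operatorname{Err}(\bar w_m)\asymp n^{-\alpha\beta_m/(1+\alpha\beta_m)},\qquad \beta_m=\min\Big\{\beta,\frac1{1+\min(m,1)}\Big\}.$$

The case $m=\infty$ is the rate predicted in [17]. The proof is in Appendix E.

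## 4 A converse result

Corollary 3 might suggest that heavier tails never hurt. We now show that they can, and that intermediate tails can beat both extremes. For $q\in[\frac14,1)$, consider the following variant of the bi-level ensemble of [8]:
$$\Sigma=\operatorname{diag}\big(\tfrac12,\ I_k,\ n^{-3/2}I_{n^2}\big),\qquad k=\lceil n^{1-q}\rceil,\qquad v=(e_1+e_2)/\sqrt2.\tag{5}$$

**Theorem 3.** *Let $\bar m=\min(m,1)$. In the model (5), with probability tending to one, $\operatorname{Err}(\bar w_m)=n^{-\zeta(m)+o(1)}$, where*
$$\zeta(m)=\min\Big\{\frac{1+\bar m}{4+2\bar m},\ \frac q2+\frac1{8+4\bar m}\Big\}.$$
*Moreover:*

1. *Fix $m^*\in[0,1)$ and set $q=\frac{1+2m^*}{4+2m^*}$. Then $\zeta(m^*)>\zeta(m)$ for every other $m\in[0,\infty]$.*
2. *For every $m\le1$, the ratio $\operatorname{Err}(\bar w_m)/\operatorname{Err}(\bar w_\infty)$ tends in probability to $0$ when $q=\frac14$, and to $\infty$ when $q=\frac34$.*

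The proof is in Appendix E. Part 2 shows that the condition $m>1$ in Corollary 2 is necessary. Table 2 gives examples.

| | $m=0$ | $m=1/2$ | logistic |
|---|---|---|---|
| $q=1/4$ | **0.250** | 0.225 | 0.208 |
| $q=2/5$ | 0.250 | **0.300** | 0.283 |
| $q=1/2$ | 0.250 | 0.300 | **0.333** |

*Table 2: The exponent $\zeta(m)$. Larger is better.*

## 5 Discussion

Outside the nearly orthogonal regime, the loss can change the exponent of the learning curve. Tail indices in $[0,1]$ trade bias against variance, and all lighter tails sit at the low-bias end of this tradeoff. This suggests tuning the tail index as one would tune a penalty.

Our results are asymptotic and concern the limiting direction of gradient descent. They assume Gaussian covariates and noiseless binary labels. We have not treated finite training time, multiclass losses, or the regime in which $\tau$ stays bounded away from zero.

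# Appendix

## A Proof of Lemma 1 (the limiting direction)

We use the tangent inequality for $M$, which is the reverse Hölder inequality. Let $u>0$. Let $p\propto u^{-m-1}$ if $m<\infty$, and let $p\ge0$ be supported where $u$ is smallest if $m=\infty$. Then
$$\mathbb E[pU]\ge\mathbb E[pu]\,M(U)/M(u)\qquad\text{for all }U\ge0.\tag{6}$$

The maximizer $\bar w_m$ is unique, because the midpoint of two distinct maximizers could be scaled up. Let $w(R)$ minimize the training loss over $\|w\|\le R$. By [2, Theorem 1], the directions of gradient descent and of $w(R)$ have the same limit whenever either limit exists.

Let $u_i$ be the margins of $w(R)/R$, and let $p_i\propto-\ell'(Ru_i)$ sum to one. By optimality, $w(R)/R$ is the normalization of $\sum_ip_iy_ix_i$. Hence
$$\sum_ip_iu_i=\Big\|\sum_ip_iy_ix_i\Big\|\ge\gamma_0,$$
where $\gamma_0>0$ is the maximum margin.

The training loss tends to zero, so $R\min_iu_i\to\infty$. Suppose $\min_iu_i\to0$ along a subsequence. Assumption 1 and the monotonicity of $\ell'$ then send the total weight of $\{i:u_i\ge\gamma_0/2\}$ to zero, which contradicts the last display.

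So every limit point $(w,u,p)$ has $u>0$, and by Assumption 1 its weights $p$ are as in (6). For a unit separator $w'$ with margins $U$, (6) gives $M(U)/M(u)\le\langle w,w'\rangle\le1$. Thus $w=\bar w_m$. ∎

## B The fixed-point system

From now on $n$ is large. Let $P_*$ be the half-normal law, and put $\tau_0=\sqrt{\tau/n}$. Since $n\tau\ge D_2(\kappa_n)\to\infty$, we have $\tau_0=o(\tau)$ and $n\tau_0\to\infty$.

Call a sequence of laws $P$ on $[0,\infty)$ *regular* if its second moments are at most $4$ and
$$\sup_{t\ge\tau_0}\Big|\frac{P[0,t]}{P_*[0,t]}-1\Big|\to0.$$
For the empirical law of $n$ half-normal variables, this supremum tends to zero in probability because $n\tau_0\to\infty$ [22].

In this appendix $G$ has a regular law $P$. If $f\ge0$ is nonincreasing and constant on $[0,\tau_0]$, integration over level sets gives $\mathbb Ef(G)\lesssim\int_0^1f$.

### B.1 Scalar estimates

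Put $m'=\min(m,2)$, $s_0(x)=(-x)_+$ and $u_0(x)=x_+$. The function $s_\mu$ is convex and nonincreasing, and both $s_\mu$ and $u_\mu$ are 1-Lipschitz. We have $s_\mu(0)=\mu$, $s_\mu(x)=\mu s_1(x/\mu)$ and $0\le s_\mu-s_0\le\mu$.

For $m<\infty$ and $\mu>0$, differentiation gives $-s'=(m+1)s/(u+(m+1)s)$. In all cases,
$$-s'\ge\frac s{u+s}\ \text{ where }s>0,\qquad s(x)\le\mu\Big(\frac\mu x\Big)^{m'+1}\ \text{ and }\ -s'(x)\lesssim\Big(\frac\mu x\Big)^2\ \text{ for }x>0.\tag{7}$$

For $r,\mu\ge0$, let $\sigma=r+\mu>0$, and evaluate $s,s',u$ at $X=G+r\gamma$. Stein's identity $\mathbb E[\gamma s]=r\,\mathbb Es'$ gives
$$\mathbb E[su]=\mathbb E[Gs]+\mathbb Es^2-r^2\,\mathbb E[-s'].\tag{8}$$
Let $\Omega(\sigma)=\sigma\int_0^1\min(1,\sigma/g)^{m'}dg$. Direct integration shows that $h_m(\Omega(\sigma))\asymp\sigma$ for $\sigma\le\frac12$. Write $\mathbb E_g$ for expectation given $G=g$.

**Lemma 2.**

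(a) *For $g\le\sigma/2$ and $0\le p\le2$, we have $\mathbb E_g[-s']\asymp1$ and $\mathbb E_gs^p\asymp\sigma^p$. For all $g$,*
$$(\mathbb E_gs^2)^{1/2}\lesssim\sigma\min(1,\sigma/g)^{m'+1},\qquad\mathbb E_g[-s']\lesssim\min(1,\sigma/g)^2.$$

(b) *For $4\tau_0\le\sigma\le\frac12$,*
$$\mathbb E[-s']\asymp\sigma,\qquad \mathbb Es^2\asymp\sigma^3,\qquad \sigma^3\lesssim\mathbb E[Gs]\lesssim\sigma\Omega(\sigma).$$
*If also $\mu\gtrsim\sigma$, then $\mathbb E[Gs]\asymp\sigma\Omega(\sigma)$. Below this range of $\sigma$ we have $\mathbb Es^2\lesssim\tau_0^3$, and above it $\mathbb Es^2\gtrsim1$.*

(c) *There is $c_0=c_0(m)>0$ such that $r^2\mathbb E[-s']-\mathbb Es^2\gtrsim\sigma^3$ whenever $8\tau_0\le\sigma\le\frac12$ and $\mu\le c_0\sigma$.*

(d) *If $\sigma\asymp\tau$, then each of $\mathbb E[-s']$, $\mathbb Es^2$ and $\mathbb E[su]$ is $1+o(1)$ times its value under $P_*$.*

*Proof.* (a) If $g\le\sigma/2$ and $\gamma\le-1$, then $X\le(\mu-r)/2$. This gives $s\ge\sigma/4$ and $u\le3s$, so $-s'\ge\frac14$. We always have $s\le\mu+r|\gamma|$ and $-s'\le1$. For $g\ge\sigma$, use (7) on the event $r|\gamma|\le g/2$, whose complement has probability at most $2\exp(-g^2/8\sigma^2)$.

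(b) Integrate the bounds in (a). Only the improved lower bound for $m\le1$ remains. If $g\ge\sigma$ and $\gamma\le0$, then $s\ge s_\mu(g)\ge\mu^{m+2}(2g)^{-m-1}$. Sum this over dyadic subintervals of $[\sigma,1]$.

(c) Let $p=\Pr(X<0)$. Applying (8) and (b) with $\mu=0$ gives $p\asymp\sigma$ and
$$r^2p-\mathbb Es_0^2=\mathbb E[Gs_0]\gtrsim\sigma^3.$$
Since $0\le s-s_0\le\min(\mu,s)$, part (a) gives
$$\mathbb E(s-s_0)^2\le\sqrt\mu\,\mathbb Es^{3/2}\lesssim\sqrt{\mu/\sigma}\,\sigma^3.$$
On the negative axis, $X$ has density $O(1)$, and $-s'(x)\ge1-\mu/|x|$ by (7). Splitting at $x=-\sqrt{\mu\sigma}$ gives $\mathbb E[-s']\ge p-O(\sqrt{\mu\sigma})$. Now take $c_0$ small.

(d) The product $su$ is a constant multiple of $s^{m/(m+1)}$. So each quantity has the form $\mathbb Ef(G)$, where $f$ is nonincreasing and $f(0)\lesssim f(\sigma/2)$ by (a). Integrating over level sets, the change of law costs $o(1)\int f\,dP_*+O(\tau_0f(0))$. This is $o(\int f\,dP_*)$. ∎

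**Lemma 3.** *Let $s^{(1)},s^{(2)}$ correspond to pairs $(r_j,\mu_j)$ with $\sigma_j\asymp\tau$, and let $\vartheta$ be their angle in $L^2$. Then*
$$\vartheta\gtrsim\big(|r_1-r_2|-o(r_1)\big)/\tau.$$
*There is also $L=L(m)>1$ such that $\vartheta\ge1$ whenever $\|s^{(1)}\|_2/\|s^{(2)}\|_2\notin(1/L,L)$.*

*Proof.* Let $\chi(g)=\chi_0(g/\tau)$, where $\chi_0\ge0$ is a fixed smooth bump such that $\chi$ is supported in $(0,\min_j\sigma_j/2)$.

The derivative of $g\mapsto\chi(g)\mathbb E_gs^{(j)}$ has Lebesgue integral zero and total variation $O(1)$. By regularity, $P[0,t]=\sqrt{2/\pi}\,t+o(\tau)$ uniformly for $t\lesssim\tau$. So this derivative has $P$-integral $o(\tau)$.

For $Y=\gamma\chi(G)+r_1\chi'(G)$, Stein's identity now gives
$$\mathbb E[s^{(j)}Y]=(r_j-r_1)\,\mathbb E[\chi\,(s^{(j)})']+o(r_1\tau).$$
Here $-\mathbb E[\chi\,(s^{(2)})']\gtrsim\tau$, $\|Y\|_2\lesssim\tau^{1/2}$ and $\|s^{(j)}\|_2\asymp\tau^{3/2}$. Pairing $Y$ with the difference of the two normalized functions proves the first claim.

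If $\sigma_1\le\sigma_2$, Lemma 2(a,b) gives $\cos\vartheta\lesssim\sqrt{\sigma_1/\sigma_2}\,(1+\log(\sigma_2/\sigma_1))$, with a constant depending only on $m$. This proves the second claim. ∎

### B.2 Existence and size of a solution

For $\kappa\le\kappa'$,
$$\frac{D_1(\kappa')}{D_1(\kappa)}\le\frac\kappa{\kappa'}+\frac{D_2(\kappa')}{D_1(\kappa')}.\tag{9}$$
To see this, let $c=\kappa'/\kappa$, and let $S_j$ be the eigenvalues of $S$ at $\kappa'$. Then $D_1(\kappa)=\sum_jcS_j/(1+(c-1)S_j)$, and Jensen's inequality with weights proportional to $S_j$ gives (9). Also, $B$, $D_1$ and $\sqrt{D_2}$ each change by a factor of at most $c$ between $\kappa$ and $\kappa'$.

**Lemma 4.** *For regular $P$, the system (4) with $G\sim P$ has a solution in $(0,\infty)^3$ such that $\varepsilon+\mu\asymp\tau$, $D_2(\kappa)\asymp D_2(\kappa_n)$, and $\varepsilon$ has the order of the right side of (3).*

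*Proof.* Write $(\varepsilon,\mu)=\sigma(x,1-x)$ with $(\sigma,x)\in[c_1\tau,C_1\tau]\times[x_0,1]$, where $c_1<1<C_1$ are chosen below. Define $\kappa$ by the second equation of (4). Let $f_1$ and $f_3$ be the left side minus the right side in the first and third equations. Both are continuous.

*Signs of $f_3$.* At $x=1$ we have $su=0$, so (8) gives $\varepsilon^2=A+\mathbb Es^2/\mathbb E[-s']$. Since $A>B^2$ and $D_2<D_1$, we get $f_3>0$. For fixed $n$, Lemma 2(b) confines $\kappa$ to a compact subset of $(0,\infty)$ that does not depend on $x_0$. So the right side of the third equation is bounded below, and $f_3<0$ at $x=x_0$ for small enough $x_0>0$.

*Signs of $f_1$.* We claim that wherever $f_3=0$,
$$B(\kappa)+h_m(A(\kappa))\asymp\sigma,$$
with constants depending only on $m$. The upper bound follows from $B\le\varepsilon$ and $A\lesssim\Omega(\sigma)$. If $\mu\ge c_0\sigma$, then $A\gtrsim\Omega(\sigma)$. Otherwise, Lemma 2(c) gives $B^2\ge\varepsilon^2-\mathbb Es^2/\mathbb E[-s']\gtrsim\sigma^2$.

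Take $C_1$ large. By the claim, a zero of $f_3$ with $\sigma=C_1\tau$ has $\kappa>\kappa_n$. Then $D_1(\kappa)<n\tau<n\mathbb E[-s']$, so $f_1>0$ there. Likewise, for small $c_1$, we have $f_1<0$ at the zeros of $f_3$ with $\sigma=c_1\tau$.

By compactness, for large $\Lambda$ the function $f_1+\Lambda(\sigma-\tau)|f_3|$ has these signs along the whole of both edges. The Poincaré–Miranda theorem gives a common zero of this function and $f_3$. It solves (4) and has $x<1$.

*Size.* The solution has $D_1(\kappa)\asymp n\tau=D_1(\kappa_n)$ and
$$\varepsilon\asymp B(\kappa)+\sqrt{D_1(\kappa)D_2(\kappa)}/n.$$
By (9), either $\kappa\asymp\kappa_n$, or $D_2\asymp D_1$ at both points. In the first case, $B$ and $D_2$ are comparable at the two points. In the second, $D_2\asymp n\tau$ at both points, and both $\varepsilon$ and the right side of (3) have order $\tau$. ∎

## C Gaussian comparison

### C.1 Two convex functions

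Write a classifier with positive alignment as $\Sigma^{1/2}w=v+\delta$, with $\delta\in v^\perp$. Its error is $\arctan\|\delta\|/\pi$. Its norm $N(\delta)=\|w\|$ satisfies
$$N(\delta)^2=\lambda_*^{-1}+(\delta-b)^\top\Gamma^{-1}(\delta-b).$$
Thus $\|\delta\|^2+\kappa N(\delta)^2$ has minimum $A$, attained at $(I-S)b$. Solving the same problem with a Lagrange multiplier gives $v+\delta\propto\Sigma(\Sigma+\kappa I)^{-1}v$, which proves (1).

The margin vector is $\mathbf G+Z\delta$. Here $\mathbf G$ has independent half-normal entries, and $Z:v^\perp\to\mathbb R^n$ is an independent standard Gaussian matrix. For separators, let
$$J(\delta)=M(\mathbf G+Z\delta)/N(\delta).$$

Let $\xi$ be standard Gaussian on $v^\perp$, and let $G\sim P$. Define
$$T(r,z)=\sqrt n\,\inf\{\|U-G-r\gamma\|_2:\ U\ge0,\ M(U)\ge z\},$$
$$\hat W(r,R)=\max\{\langle\xi,\delta\rangle:\ \|\delta\|\le r,\ N(\delta)\le R\},$$
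$$W=\mathbb E\hat W,\qquad \Delta(r,z,R)=T(r,z)-W(r,R).$$
The infimum is over all random variables $U$ defined jointly with $(G,\gamma)$.

The function $T$ is jointly convex, nondecreasing in $z$, and $\sqrt n$-Lipschitz in $r$. On the convex set where its constraints are feasible, $W$ is concave, nonnegative and nondecreasing.

Let $s,u$ correspond to $r_1,\mu>0$, and put $z_1=M(u)$. If $M(U)\ge z$, then (6) and (8) give
$$\mathbb E[s\,(U-G-r\gamma)]\ge\mathbb Es^2+r_1(r-r_1)\,\mathbb E[-s']+(z/z_1-1)\,\mathbb E[su].\tag{10}$$
Taking $(r,z)=(r_1,z_1)$ and applying Cauchy–Schwarz shows that $T(r_1,z_1)=\sqrt n\|s\|_2$. As $\mu$ runs over $(0,\infty)$, so does $z_1$. Hence, for all $r,z>0$, the infimum is attained at some $U=u_\mu(G+r\gamma)$.

Given any positive solution of (4), set
$$T_0=\sqrt n\|s\|_2,\quad\rho=\frac{T_0}{D_1},\quad\nu=\frac{n\,\mathbb E[su]}{D_1},\quad z_0=M(u),\quad R_0=\sqrt{\nu/\kappa},$$
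and let $\delta_0=(I-S)b+\rho S\xi$. By (4) and (8),
$$\mathbb E\|\delta_0\|^2=B^2+\rho^2D_2=\varepsilon^2,\qquad\mathbb E\langle\xi,\delta_0\rangle=T_0,$$
$$\kappa\,\mathbb EN(\delta_0)^2=A-B^2+\rho^2(D_1-D_2)=\nu.$$

The vector $\delta_0$ minimizes $\frac12\|\delta\|^2+\frac\kappa2N(\delta)^2-\rho\langle\xi,\delta\rangle$. Therefore, for all $\delta\in v^\perp$,
$$\rho\langle\xi,\delta-\delta_0\rangle=\langle\delta_0,\delta-\delta_0\rangle+\kappa(v+\delta_0)^\top\Sigma^{-1}(\delta-\delta_0).$$
Let $\delta$ be random, with $\mathbb E\|\delta\|^2\le r^2$ and $\mathbb EN(\delta)^2\le R^2$. Cauchy–Schwarz gives
$$\rho\,\mathbb E\langle\xi,\delta\rangle\le\rho T_0+\varepsilon(r-\varepsilon)+\nu(R/R_0-1).\tag{11}$$
In particular, $\rho W(r,R)$ obeys this bound. Multiplying (10) by $n/D_1$ gives
$$\rho T(r,z)\ge\rho T_0+\varepsilon(r-\varepsilon)+\nu(z/z_0-1).$$
Subtracting, we find
$$\Delta(r,z,R)<0\quad\Longrightarrow\quad z/R<z_0/R_0.\tag{12}$$

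### C.2 Which triples are attainable

We use the Gaussian min–max theorem [20, 21]. Let $\boldsymbol\gamma\in\mathbb R^n$ be standard Gaussian and independent of $\xi$. For compact domains and continuous $\psi$, set
$$\Phi=\min_\delta\max_p\ p^\top Z\delta+\psi(\delta,p),\qquad \phi=\min_\delta\max_p\ \|\delta\|\langle\boldsymbol\gamma,p\rangle-\|p\|\langle\xi,\delta\rangle+\psi(\delta,p).$$
Then $\Pr(\Phi<c)\le2\Pr(\phi\le c)$. If the domains are convex and $\psi$ is convex–concave, then also $\Pr(\Phi>c)\le2\Pr(\phi\ge c)$.

Take $\|p\|\le1$ and $\psi=\min_{u\in\mathcal U}\langle p,\mathbf G-u\rangle$ for a compact convex $\mathcal U$. Let $c\downarrow0$, and then exhaust a closed convex $\mathcal U$ by compact convex sets. For compact $\Theta\subset v^\perp$, this gives
$$\Pr(\exists\delta\in\Theta:\mathbf G+Z\delta\in\mathcal U)\le2\Pr\big(\exists\delta\in\Theta:\operatorname{dist}(\mathbf G+\|\delta\|\boldsymbol\gamma,\mathcal U)\le\langle\xi,\delta\rangle_+\big).\tag{13}$$
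If $\Theta$ is also convex,
$$\Pr(\nexists\delta\in\Theta:\mathbf G+Z\delta\in\mathcal U)\le2\Pr\big(\nexists\delta\in\Theta:\operatorname{dist}(\mathbf G+\|\delta\|\boldsymbol\gamma,\mathcal U)\le\langle\xi,\delta\rangle\big).\tag{14}$$

**Lemma 5.** *Fix $\mathbf G$ with regular empirical law $P$, and define $T$ using this law. Let $\eta(r)=C_0(r+1/n)\sqrt{\log n}$, with $C_0=C_0(m)$ large. With probability tending to one, both statements below hold.*

(a) *Let $\delta$ be any separator with $\|\delta\|\le1$. Let $r$ be the least positive multiple of $n^{-2}$ with $r\ge\|\delta\|$, and let $z=M(\mathbf G+Z\delta)$. Then*
$$(1-1/n)\,T(r,z)-W(r,N(\delta))\le\eta(r).$$

(b) *Whenever $0<r\le\frac12$, $z>0$, $T(r,z)\le\sqrt n/2$ and $\Delta(r,z,R)\le-\eta(r)$, some $\delta$ with $\|\delta\|\le1$ has $J(\delta)>z/R$.*

*Proof.* Let $\mathcal U_z=\{u\ge0:M(u)\ge z\}$ and $\hat T=\operatorname{dist}(\mathbf G+r\boldsymbol\gamma,\mathcal U_z)$. Both $\hat T$ and $\hat W$ are $r$-Lipschitz functions of Gaussian vectors. We first show that
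$$T-r\le\mathbb E\hat T\le T+C(r+1/n)\sqrt{\log n},\tag{15}$$
where the upper bound assumes $0<r\le1$, $z>0$ and $T\le\sqrt n$.

A uniformly random coordinate of the nearest point of $\mathcal U_z$ is admissible in the definition of $T$. So $T\le(\mathbb E\hat T^2)^{1/2}\le\mathbb E\hat T+r$.

For the upper bound, let $u_i=u_\mu(G_i+r\gamma_i)$ with the optimal $\mu$, and let $a=n^{-2}$. We claim that $(u_i+a)_i\in\mathcal U_z$ with probability at least $n^{-C'}$. For $m=\infty$ this always holds.

For $m<\infty$, let $\varphi(u)=u^{-m}/m$, or $-\log u$ if $m=0$. The average $\frac1n\sum_i\varphi(u_i+a)$ has mean at most $\varphi(z)-ca$, because $\|u\|_2\le4$. Its variance is at most $a^{-2m-2}$. Cantelli's inequality proves the claim.

By Gaussian concentration, $\|(u_i)_i-\mathbf G-r\boldsymbol\gamma\|\le T+Cr\sqrt{\log n}$ outside an event of probability $n^{-C'}/2$. So $\hat T\le T+Cr\sqrt{\log n}+1/n$ with probability at least $n^{-C'}/2$. Concentration of $\hat T$ now gives (15).

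(a) Fix a grid value $r$ and a pair $(z,R)$. Apply (13) to $\mathcal U_z$ and
$$\Theta=\{\delta:\ r-n^{-2}\le\|\delta\|\le r,\ N(\delta)\le R\}.$$
The event on the right of (13) implies $\hat T-n^{-2}\|\boldsymbol\gamma\|-\hat W_+\le0$. This variable is $3r$-Lipschitz and has mean at least $\Delta-2r-1/n$. Hence the probability that some $\delta\in\Theta$ has margins in $\mathcal U_z$ is at most
$$2\exp\big(-(\Delta-2r-1/n)_+^2/18r^2\big).$$

For each integer $j\ge0$, let $z_j$ be the least $z\ge0$ with $T(r,z)\ge j/n$. Let $R_j\le\infty$ be the greatest $R$, if there is one, with
$$W(r,R)\le j/n-C(r+1/n)\sqrt{\log(n+j)}.$$
For large $C$, the probabilities for the triples $(r,z_j,R_j)$ sum to $o(1)$ over all $r$ and $j$.

Outside these events, given $\delta$, take $j=\lfloor nT(r,z)\rfloor$. Then $z\ge z_j$, so
$$W(r,N(\delta))>T-1/n-C(r+1/n)\sqrt{\log(n+nT)}\ge(1-1/n)T-\eta(r).$$
The last inequality follows by treating $T\le n^3$ and $T>n^3$ separately.

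(b) Fix a grid value $r$ and an integer $j\le n^{3/2}$. When they exist, let $z_j'>0$ be the greatest $z$ with $T(r,z)\le j/n$, and let $R_j'$ be the least $R$ with $W(r,R)\ge j/n+\eta(r)/2$.

Apply (14) to $\mathcal U_{z_j'}$ and $\Theta=\{\|\delta\|\le r,\ N(\delta)\le R_j'\}$. By convexity and Jensen's inequality, the distance in (14) is at most $\max(\hat T,\mathbb E\hat T)$ for every $\delta\in\Theta$. By (15) and concentration, this is at most $\hat W$ except with probability $O(n^{-4})$. A union bound gives, for all these $(r,j)$, a $\delta\in\Theta$ with $J(\delta)\ge z_j'/R_j'$.

Given $(r,z,R)$ as in the statement, round $r$ up to the grid and then take $j=\lfloor nT(r,z)\rfloor+1$. We have $z_j'>z$ and $R_j'\le R$, which proves (b). ∎

## D Proof of Theorems 1 and 2 (test error)

Theorem 1 follows from Theorem 2 and Lemma 4, so we prove Theorem 2.

There are events of probability tending to one on which the empirical law $P$ of $\mathbf G$ is regular. It therefore suffices to fix any such sequence $\mathbf G$ and argue conditionally.

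In Steps 1 and 2, $(\varepsilon,\mu,\kappa)$ is the solution that Lemma 4 gives for $P$. By Lemma 2 and Assumption 2,
$$T_0\asymp\sqrt{n\tau^3},\qquad\rho\asymp\sqrt{\tau/n},\qquad\varepsilon\ge\rho\sqrt{D_2}\gg\rho\sqrt{\log n}.\tag{16}$$
In particular, $1/n\ll\rho$, $T_0/n\ll\rho$ and $\varepsilon\ll T_0$.

**Step 1.** We show that $p_0=(\varepsilon',z_0,R_0)$ satisfies $\Delta(p_0)\lesssim\varepsilon$, where $\varepsilon'=\varepsilon+C\rho$ for a large constant $C$.

The variable $N(\delta_0)^2$ is a Gaussian polynomial of degree two. By hypercontractivity, it is at most its mean $R_0^2$ with probability at least an absolute constant. The norm $\|\delta_0\|$ is $\rho$-Lipschitz, with mean at most $\varepsilon$. The variable $\langle\xi,\delta_0\rangle$ has mean $T_0$ and variance $B^2+2\rho^2D_2\le2\varepsilon^2$.

So $\hat W(\varepsilon',R_0)\ge T_0-C\varepsilon$ with probability bounded below. By concentration, $W(\varepsilon',R_0)\ge T_0-O(\varepsilon)$.

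Let $T'=T(\varepsilon',z_0)$, and let $\sigma'$ be the value of $r+\mu$ for its minimizer. By (10) and the Lipschitz bound, $T_0\le T'\le T_0+C\rho\sqrt n=o(\sqrt n)$. Hence $\tau\lesssim\sigma'\le\frac12$. Now apply (10) at $(\varepsilon',z_0)$, with $r=\varepsilon$ and $U$ the minimizer for $T_0$. This gives
$$T'-T_0\lesssim\rho\varepsilon\,\frac{n\sigma'}{T'}\asymp\rho\varepsilon\sqrt{n/\sigma'}\lesssim\varepsilon.$$
Thus $\Delta(p_0)\lesssim\varepsilon$ and $T'\sim T_0$.

**Step 2.** Let $\hat\delta$ maximize $J$ over separators with $\|\delta\|\le1$. The maximum exists and is positive, since $\delta=0$ separates the data. Let $\hat p=(\hat r,\hat z,\hat R)$ be its triple as in Lemma 5(a), with $\hat R=N(\hat\delta)$. Work on the event of Lemma 5. Fix $x\in(0,\frac12)$, and suppose that $|\hat r-\varepsilon|>x\varepsilon$.

Move along the segment from $p_0$ to $\hat p$. Stop at the first point $p_1$ where $|r-\varepsilon|=x\varepsilon$ or $T/T'\in\{1/L,L\}$.

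The function $(1-1/n)T-W-\eta$ is convex, and it is nonpositive at both ends of the segment. Hence $\Delta(p_1)\lesssim\varepsilon\sqrt{\log n}$.

At both $p_0$ and $p_1$ we have $T\asymp T_0$, so the minimizers have $\sigma\asymp\tau$ by Lemma 2(b). By Lemma 3, the two corresponding functions $s$ form an angle of at least $c_x\varepsilon/\tau$, for some $c_x>0$.

The average of the two minimizers is admissible at $p_2=(p_0+p_1)/2=(r_2,z_2,R_2)$. Vectors $f,g$ at angle $\vartheta$ satisfy
$$\|f\|+\|g\|-\|f+g\|\gtrsim\min(\|f\|,\|g\|)\,\vartheta^2.$$
Using this, the concavity of $W$, and $T_0/\tau^2\asymp1/\rho$, we obtain from (16)
$$\Delta(p_2)\le C\varepsilon\sqrt{\log n}-c_x'\,\varepsilon^2/\rho\le-\eta(r_2).$$

By (12), $z_2/R_2<z_0/R_0$. By Lemma 5(b), $z_2/R_2<\hat z/\hat R$. But $p_2$ is a convex combination of $p_0$ and $\hat p$, so its ratio is at least the smaller of their ratios. This is a contradiction.

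Hence $\|\hat\delta\|/\varepsilon\to1$ in probability. In particular, the constraint $\|\delta\|\le1$ is inactive. A positive local maximum of a concave function divided by a norm is a global maximum. So $v+\hat\delta$ is a positive multiple of $\Sigma^{1/2}\bar w_m$, and $\pi\operatorname{Err}(\bar w_m)/\varepsilon\to1$ in probability.

**Step 3.** We now compare the solutions that Lemma 4 gives for $P$ and for $P_*$. Index them by $j=1,2$. Define $T_j,\rho_j,\nu_j,R_j$ as in Appendix C.1, each from its own system. Evaluate $s^{(j)}$, $u^{(j)}$, $z_j=M(u^{(j)})$ and the angle $\vartheta$ under $P_*$. Choose the labels so that $z_2/R_2\ge z_1/R_1$.

Apply (11) for the first solution to the vector $\delta_0$ of the second. This gives
$$\nu_1(z_2/z_1-1)\ge\nu_1(R_2/R_1-1)\ge\rho_1(T_2-T_1)-\varepsilon_1(\varepsilon_2-\varepsilon_1),$$
and the last expression is $O(\tau^2)$. By (10) and Lemma 2(d),
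$$\rho_1T_2\cos\vartheta\ge\rho_1T_1+\varepsilon_1(\varepsilon_2-\varepsilon_1)+(1+o(1))\,\nu_1(z_2/z_1-1)-o(\tau^2).$$
Together these give $\rho_1T_2\cos\vartheta\ge\rho_1T_2-o(\tau^2)$. Since $\rho_1T_2\asymp\tau^2$, we get $\vartheta\to0$. Lemma 3 then gives $\varepsilon_1-\varepsilon_2=o(\tau)$.

The same computation proves uniqueness. For any two positive solutions under $P_*$ it has no error terms, so $\vartheta=0$. Then
$$s_{\mu_1}(g+\varepsilon_1t)=c\,s_{\mu_2}(g+\varepsilon_2t)\qquad\text{for all }g\ge0,\ t\in\mathbb R.$$
The derivative $s_\mu'(0)$ is nonzero and does not depend on $\mu$. Comparing gradients and values at the origin gives $c=1$, $\varepsilon_1=\varepsilon_2$ and $\mu_1=\mu_2$. The second equation of (4) then determines $\kappa$.

**Step 4.** It remains to show that $\varepsilon_1\sim\varepsilon_2$. Step 3 proves this along subsequences with $\varepsilon_1\asymp\tau$. So we may assume that $\varepsilon_j/\tau\to0$ and $\mu_j/\tau\to a_j\in(0,\infty)$.

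Substitute $G=\tau g$. By Lemma 2(a) and dominated convergence, $s^{(j)}/\tau$ converges to $s_{a_j}(g)$ in $L^2(dg\otimes\mathcal N(0,1))$. Since $\vartheta\to0$, the two limits are proportional. Comparing derivatives and values at $0$ gives $a_1=a_2$.

By dominated convergence and Lemma 2(d), the two systems now have asymptotically equal values of $\mathbb E[-s']$ and of $\mathbb Es^2$. In particular, $D_1(\kappa_1)\sim D_1(\kappa_2)$.

The third equation of (4) gives $D_2/D_1\lesssim\varepsilon_j^2/\tau^2\to0$ at both solutions. So (9) forces $\kappa_1\sim\kappa_2$. Then $B$ and $D_2$ also agree up to factors $1+o(1)$, and the third equation gives $\varepsilon_1\sim\varepsilon_2$. ∎

## E Proofs of the corollaries and the converse result

**Proof of Corollary 1.** Here $\varepsilon=o(\mu)$. Let $c=\sqrt{2/\pi}$. Dominated convergence, as in Step 4, gives
$$\mathbb E[-s']\sim c\mu,\qquad\mathbb Es^2\sim c\mu^3\int_0^\infty s_1(g)^2\,dg,$$
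and, for $m>1$,
$$\mathbb E[Gs]\sim c\mu^3\int_0^\infty g\,s_1(g)\,dg.$$
The substitution $g=u-u^{-m-1}$ evaluates these two integrals as
$$\frac{2(m+2)}{3(2m+1)}\qquad\text{and}\qquad\frac{(m+2)^2}{3(m-1)(2m+1)}.$$
For $m=\infty$ they equal $\frac13$ and $\frac16$. The first equation of (4) gives $\mu^2\sim\pi D_1^2/(2n^2)$. Substituting this into the other two equations proves the claim. ∎

**Proof of Corollary 3.** Put $\kappa=k^{-\alpha}$ with $1\ll k\ll n$. Splitting each sum at $j=k$ gives
$$D_1\asymp D_2\asymp k,\qquad a\asymp k^{-\alpha\min(2\beta,1)},\qquad\|\kappa(\Sigma+\kappa I)^{-1}v\|\asymp k^{-\alpha\min(\beta,1)}.$$
Since $h_m(a)\ge a$, (1) gives
$$B+h_m(A)\asymp\|\kappa(\Sigma+\kappa I)^{-1}v\|+h_m(a)\asymp k^{-\alpha\beta_m}.$$
So (2) holds at $k\asymp n^{1/(1+\alpha\beta_m)}$. Assumption 2 is satisfied, and Theorem 1 gives $\operatorname{Err}(\bar w_m)\asymp k/n$. ∎

**Proof of Theorem 3.** In the model (5), $b$ is an eigenvector of $\Gamma$ with norm $\frac13$ and eigenvalue $\frac23$. For $n^{-1/2}\le\kappa\le1$, this gives
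$$A\asymp B\asymp\kappa,\qquad D_1\asymp k+\sqrt n/\kappa,\qquad D_2\asymp k.$$
Since $k/n\lesssim n^{-1/4}$, equation (2) reduces to $n^{-1/2}/\kappa_n\asymp h_m(\kappa_n)\asymp\tau$. For $m\ne1$ its solution is
$$\kappa_n\asymp n^{-\frac{1+\bar m}{4+2\bar m}},\qquad\tau\asymp n^{-\frac1{4+2\bar m}}.$$
For $m=1$ it is $\kappa_n\asymp(\log n/n)^{1/3}$ and $\tau\asymp n^{-1/6}(\log n)^{-1/3}$.

Assumption 2 holds in every case. Theorem 1 gives
$$\operatorname{Err}(\bar w_m)\asymp\kappa_n+n^{-q/2}\sqrt\tau,$$
which is the formula for $\zeta$.

The first entry of the minimum defining $\zeta$ strictly increases in $\bar m$, and the second strictly decreases. They are equal exactly when $q=\frac{1+2\bar m}{4+2\bar m}$. This proves Part 1.

For Part 2, fix $m\le1$. When $q=\frac14$, the error has order $n^{-1/8}\sqrt\tau$ for every tail index, and $\tau$ is of smaller order at index $m$ than at index $\infty$. When $q=\frac34$, the error has order $\kappa_n$ for every tail index, and $\kappa_n$ is of larger order at index $m$ than at index $\infty$. ∎
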